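\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sign}

\title{Lower bounds for computing stationary points\\ in Maximum Likelihood Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khamaru and Mazumder proposed a difference of convex algorithm for Maximum Likelihood Factor Analysis and proved that one of its first $K$ steps has squared length $O(1/K)$. We show that this guarantee leaves little room for improvement, already for one factor and for correlation matrices with all eigenvalues in $[0.99,2.01]$. First, for every large $K$ we construct such a matrix on $K^{o(1)}$ variables for which, starting from unit unique variances, each of the first $K$ steps has squared length at least $K^{-1-o(1)}$. Second, we prove that finding any point whose step has squared length at most $\delta$ is CLS-hard when $\delta$ is given in binary. Thus no algorithm finds one in time polynomial in the input size and $\log(1/\delta)$, unless all of $\mathrm{PPAD}\cap\mathrm{PLS}$ can be solved in polynomial time. Heywood cases play no role: the unique variances involved are all at least $0.99$. Both results come from a construction that makes the one-factor likelihood imitate a prescribed quartic polynomial on a sphere.
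\end{abstract}

\section{Introduction}

Factor Analysis (FA) explains the dependence among $p$ observed variables through $r$ latent ones. It models their covariance as $\Sigma=\Psi+LL\T$, where $L\in\R^{p\times r}$ holds the loadings and $\Psi=\diag(\psi_1,\dots,\psi_p)$ holds the unique variances. Given a sample covariance matrix $S$, the Maximum Likelihood (ML) method minimizes $\log\det\Sigma+\tr(\Sigma^{-1}S)$ subject to $\Psi\succeq\epsilon I$.

Khamaru and Mazumder~\cite{KM} eliminate $L$ and work with $\phi_i=1/\psi_i$. Let $\Phi=\diag(\phi)$, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Phi^{1/2}S\Phi^{1/2}$, and let $\bar\lambda_j=\max\{1,\lambda_j\}$. The problem becomes
\begin{equation}\label{eq:f}
\min_{\phi\in(0,1/\epsilon]^p} f(\phi):=\sum_{i=1}^p(s_{ii}\phi_i-\log\phi_i)-f_2(\phi),
\qquad f_2(\phi):=\sum_{j=1}^r(\bar\lambda_j-1-\log\bar\lambda_j).
\end{equation}
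They show that $f_2$ is convex. Linearizing it gives the difference of convex (DC) update
\begin{equation}\label{eq:update}
1/\phi_i^+=\psi_i^+=\max\{\epsilon,\ s_{ii}-g_i\},\qquad g\in\partial f_2(\phi).
\end{equation}
As in~\cite{KM}, \emph{Algorithm~1} iterates~\eqref{eq:update} with $g$ computed from $r$ leading eigenvectors. We call a feasible $\phi$ \emph{$\delta$-stationary} if $\|\phi^+-\phi\|^2\le\delta$ for some $g\in\partial f_2(\phi)$. For $\delta=0$ this is the first order stationarity of~\cite{KM}. Propositions~7 and~8 of that paper give
\begin{equation}\label{eq:KM}
\begin{gathered}
f(\phi^{(k)})-f(\phi^{(k+1)})\ge\frac{\epsilon^2}{2}\|\phi^{(k+1)}-\phi^{(k)}\|^2,\\
\min_{k\le K}\|\phi^{(k+1)}-\phi^{(k)}\|^2\le\frac{2(f(\phi^{(1)})-\hat f)}{\epsilon^2K},
\end{gathered}
\end{equation}
where $\hat f=\lim_k f(\phi^{(k)})$. So $O(1/\delta)$ iterations produce a $\delta$-stationary point.

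The proof of~\eqref{eq:KM} uses almost nothing about FA, and the experiments in~\cite{KM} often converge within a few iterations. One might therefore expect a sharper analysis, or a better algorithm, at least for one factor, well conditioned data and unique variances far from zero. We prove lower bounds in exactly this setting.

\paragraph{Related work:}
Fixed point iterations for the likelihood equations go back to Lawley~\cite{Lawley}, and their slow convergence motivated J\"oreskog's method~\cite{Joreskog}. The equations can have many roots~\cite{DSS,GPRS}. Tun\c{c}el, Vavasis and Xu~\cite{TVX} show that exact decomposition into a diagonal and a low rank matrix is NP-hard in general and polynomial for fixed rank. These results do not address the cost of finding one stationary point.

The closest work on the rate is by Abbaszadehpeivasti, de~Klerk and Zamani~\cite{AKZ} and by Gratton and Toint~\cite{GT}. They show that the order $1/K$ for the squared stationarity residual is sharp over general classes of DC functions. Their examples are univariate functions defined piece by piece, with a new piece for each iteration. In~\eqref{eq:f} we can choose only $S$, and our $S$ has just $K^{o(1)}$ entries. The long valley that we build into it is a complex version of Nesterov's Chebyshev--Rosenbrock function; see~\cite{GO,Jarre}.

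The class CLS~\cite{DP} equals $\mathrm{PPAD}\cap\mathrm{PLS}$ and captures gradient descent on general smooth functions over a box~\cite{FGHS1}. Finding a Karush--Kuhn--Tucker (KKT) point over a box is CLS-complete for polynomials of degree five~\cite{BR} and even two~\cite{FGHS2}. Our reduction starts from the latter result. The hardness of approximating critical points of unconstrained polynomials is studied in~\cite{AH}. We know of no earlier result of this kind for FA.

\paragraph{Contributions:}
Our two theorems concern $r=1$, any $\epsilon\in(0,1/2]$, and correlation matrices with spectrum in $[0.99,2.01]$.
\begin{enumerate}
\item We show that the exponent of $K$ in~\eqref{eq:KM} is optimal, even if any polynomial factor in $p$ is allowed. For large $K$ there is an instance with $p\le\exp(O(\sqrt{\log K\log\log K}))$ on which Algorithm~1, started at $\Psi=I$, makes $K$ consecutive steps of squared length at least $1/(pK)$ (Theorem~\ref{thm:rate}).
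\item We show that finding a $\delta$-stationary point, with $\delta$ in binary, is CLS-hard (Theorem~\ref{thm:cls}). This applies to every algorithm, and saddle points count as solutions.
\item We extend both lower bounds to any fixed $r$ and fixed $\epsilon\le1/2$, with condition number $O(\epsilon^{-2})$ (Corollary~\ref{cor:r}).
\end{enumerate}
These are asymptotic worst case results on finely tuned matrices. They make no claim about typical data.

\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean or operator norm, and $v\circ v$ is the entrywise square. Constants in $O(\cdot)$ are absolute. Our constructions have a dimension parameter $n\ge2$, and $O^*(t)$ denotes a quantity of norm at most $n^Ct$ with $C$ absolute. In particular, $C$ does not depend on the small parameters $\sigma,\kappa,\tau$ chosen later. We write $d_i=1-\psi_i$. Unless stated otherwise, $r=1$, $s_{ii}=1$ and $0<\epsilon\le1/2$.

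\section{Methodology}

Write $\lambda=\lambda_1$ and $\mu=\lambda-1$, and suppose that $\mu>0$. We call $v$ a \emph{leading vector} at $\phi$ if
\[
Sv=\lambda\Psi v,\qquad v\T\Psi v=\mu .
\]
Its loading vector is $\ell=\Psi v$. By the standard formula for the subdifferential of a largest eigenvalue, $\partial f_2(\phi)$ is the convex hull of the vectors $\ell\circ\ell$. Algorithm~1 uses $g=\ell\circ\ell$ for one leading vector. Since $(Sv)_i^2\le s_{ii}\,v\T Sv=\lambda\mu$, we always have $0\le g_i<1$.

\subsection{Correlation matrices generated by frames}

Let $b_1,\dots,b_p\in\R^{n+1}$ be nonzero, let $B$ have rows $b_i\T$, and put $\beta_i=b_i\T b_i$. We call this list a \emph{$\gamma$-frame} if
\begin{equation}\label{eq:frame}
\sum_i\|b_i\|^4\le\gamma\quad\text{and}\quad\|R\|\le\gamma,
\qquad\text{where } R:=\sum_i\frac{b_ib_i\T}{1+\beta_i}-I .
\end{equation}
Throughout, $\gamma$ is below a sufficiently small absolute constant. With a frame we associate a correlation matrix and a quartic polynomial:
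\[
S=\diag(1-\beta_i)+BB\T,\qquad Q(u)=u\T Ru+\sum_i(b_i\T u)^4 .
\]
We have $\beta_i\le\sqrt\gamma$ and $\|B\T B-I\|\le2\gamma$. Hence the spectrum of $S$ lies in $[0.99,2.01]$, and $\|S\|\ge1.99$.

Put $e_i=\lambda\psi_i-1+\beta_i$ and $E=\diag(e_i)$. The matrix $\lambda\Psi-S=E-BB\T$ is positive semidefinite and annihilates every leading vector $v$. With $\zeta=B\T v$ this gives
\begin{equation}\label{eq:eig}
e_i\ge\beta_i,\qquad e_iv_i=b_i\T\zeta,\qquad\|\zeta\|^2=\sum_ie_iv_i^2 .
\end{equation}
We call $u=\zeta/\|\zeta\|$ the \emph{direction} of $v$. We call $\phi$ \emph{regular} if $|d_i|\le11\beta_i$ for all $i$. At regular points $\psi_i\ge0.99$.

Proposition~\ref{prop:step} describes the objective and the update at regular points.

\begin{prop}\label{prop:step}
Let $\phi$ be regular and let $v$ be a leading vector with direction $u$.

\textbf{(a)} We have $\lambda=2+O(\gamma)$, $\|\zeta\|=1+O(\sqrt\gamma)$ and $\ell_i=(1+O(\sqrt\gamma))\,b_i\T u$. In particular, for every subgradient $g$, we have $\psi_i^+=1-g_i$ and $\phi^+$ is regular.

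\textbf{(b)} The vector $u$ is an eigenvector for the largest eigenvalue $\lambda-2$ of a symmetric matrix that depends only on $\phi$ and has the form
\[
\widetilde M=R+2\sum_id_ib_ib_i\T+O(\gamma^{3/2}).
\]

\textbf{(c)} Let $f_0=p-1+\log2$. For every unit vector $w$,
\[
f(\phi)\le f_0+\tfrac12\|d-Bw\circ Bw\|^2-\tfrac12Q(w)+O(\gamma^{3/2}),
\]
and for $w=u$ this holds with equality.
\end{prop}

\begin{proof}
Since $\Psi=I+O(\sqrt\gamma)$, we have $\lambda=2+O(\sqrt\gamma)$. Thus $e_i=\mu+\beta_i-\lambda d_i=1+O(\sqrt\gamma)$ and
\[
\mu/e_i=(1+\beta_i)^{-1}+2d_i+O(\sqrt\gamma\,\beta_i).
\]
The inequality $E\succeq BB\T$ gives $B\T E^{-1}B\preceq I$, and~\eqref{eq:eig} gives $B\T E^{-1}B\zeta=\zeta$. So $\widetilde M=\mu B\T E^{-1}B-I$ satisfies (b). As $\|\widetilde M\|=O(\gamma)$, we get $\lambda=2+O(\gamma)$. The rest of (a) follows from $\mu=\sum_i\psi_i(b_i\T\zeta)^2/e_i^2$ and $\ell_i=\psi_ib_i\T\zeta/e_i$.

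Taylor expansion of~\eqref{eq:f} gives $f=f_0+\frac12\|d\|^2-\frac12(\lambda-2)+O(\gamma^{3/2})$. Part (c) follows because $\lambda-2\ge w\T\widetilde Mw$, with equality at $w=u$.
\end{proof}

A hardness proof must account for all stationary points, including possible Heywood cases in which the factor nearly coincides with one variable. The next proposition excludes these.

\begin{prop}\label{prop:regular}
If $\eta:=\|\phi^+-\phi\|\le\min_i\beta_i^3$ for some subgradient $g$, then $\phi$ is regular.
\end{prop}

\begin{proof}
Put $x_j=\phi_j-1$. Since $\phi_j^+\ge1$, we have $x_j\ge-\eta$, and hence $\mu\ge0.9$. Write $g=\E[\ell\circ\ell]$ for a distribution on leading vectors, and set
\[
\nu_j=\E v_j^2,\qquad\omega_j=\psi_j\nu_j,\qquad Z=\E\|\zeta\|^2 .
\]
Then $\sum_j\omega_j=\mu$ and $\psi_j\omega_j=g_j\le1$. Multiplying $\psi_j^+\ge1-g_j$ by $\phi_j$ gives
\begin{equation}\label{eq:xw}
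x_j-\omega_j\le(\phi_j-\phi_j^+)/\phi_j^+\le\eta\min\{1,2\psi_j\}.
\end{equation}
Also
\begin{equation}\label{eq:enu}
e_j\nu_j=\omega_j\bigl(\lambda-(1-\beta_j)\phi_j\bigr)\le\omega_j(\mu+2\sqrt\gamma).
\end{equation}
Summing over $j$ and using~\eqref{eq:eig}, we get $Z\le1.1\mu^2$.

Suppose that $\omega_j\le\mu/2$. Then $e_j=\psi_j(\mu-x_j)+\beta_j\ge\psi_j\mu/3$, so $\omega_j\le\psi_j\beta_jZ/e_j^2\le10\beta_j(1+x_j)$. By~\eqref{eq:xw}, $x_j\le11\beta_j$, and therefore $|d_j|\le11\beta_j$.

It remains to rule out an index $i$ with $\omega_i>\mu/2$. If there is one, the previous paragraph applies to all $j\ne i$ and gives $e_j=\mu(1+O(\sqrt\gamma))$. Put $\zeta'=\zeta-v_ib_i$ and $t=\mu-\omega_i=\sum_{j\ne i}\omega_j$. Since $\sum_{j\ne i}b_jb_j\T=I+O(\sqrt\gamma)$, equation~\eqref{eq:eig} yields
\begin{equation}\label{eq:loo}
\zeta'=\mu^{-1}(I+O(\sqrt\gamma))\zeta,\qquad
t=(1+O(\sqrt\gamma))\frac{Z}{\mu^2},\qquad
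\E\|\zeta'\|^2=(1+O(\sqrt\gamma))\,t .
\end{equation}
We have $Z\ge\beta_i\nu_i\ge\beta_i\phi_i\mu/2$ and $\mu\le\|S\|\max_j\phi_j\le3\phi_i$. Hence $t\ge\beta_i/7$, and so $2\eta\le t^2/10$.

By~\eqref{eq:eig}, $\zeta\T\zeta'$ equals both $\sum_{j\ne i}e_jv_j^2$ and $\|\zeta'\|^2+(e_i-\beta_i)v_i^2$. Using~\eqref{eq:enu} and then~\eqref{eq:xw},
\[
\E\|\zeta'\|^2\le t(\mu+2\sqrt\gamma)-\omega_i(\mu-x_i)\le t(t+2\sqrt\gamma)+2\eta\le t(1.1t+2\sqrt\gamma).
\]
Comparison with~\eqref{eq:loo} gives $t\ge0.9$, so $\mu>2t\ge1.8$. The first relation in~\eqref{eq:loo} now gives $\|v_ib_i\|\ge\|\zeta\|/3$. Since $\phi_i\le\lambda\le2\mu$, we obtain $Z\le9\beta_i\phi_i\omega_i\le18\sqrt\gamma\,\mu^2$. Then $t=O(\sqrt\gamma)$, a contradiction.
\end{proof}

\subsection{Reformulation on the sphere}

The error terms in Proposition~\ref{prop:step} are much larger than the steps that we want to bound from below. We therefore need a function that detects stationarity exactly.

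For $(s,c)$ in a fixed complex neighborhood of $(0,2)$, the implicit function theorem gives a unique small holomorphic solution $Y(s,c)$ of $Y/(1-Y^2)=c(Y-s)$. Put
\[
V=c(Y-s),\qquad h(s,c)=\log(1-Y^2)+c(Y-s)^2 .
\]
The expression for $h$ is stationary in $Y$. Hence $\partial_sh=-2V$, $\partial_ch=V^2/c^2$, and
\begin{equation}\label{eq:h}
h(s,c)=-\frac{cs^2}{c-1}-\frac12\Bigl(\frac{cs}{c-1}\Bigr)^4+O(|s|^6).
\end{equation}
For a scalar $\lambda$ near $2$ and a vector $z$ of length $n+1$, define
\[
F(\lambda,z)=\lambda z\T z-\lambda+\log\lambda+\sum_ih\Bigl(b_i\T z,\frac{\lambda}{1-\beta_i}\Bigr).
\]

\begin{prop}\label{prop:F}
Let $\phi$ be regular, let $v$ be a leading vector, and take $g=\ell\circ\ell$. Then
\[
\|\nabla F(\lambda,\zeta/\lambda)\|=O(\|\phi^+-\phi\|).
\]
\end{prop}

\begin{proof}
Put $z=\zeta/\lambda$, $s_i=b_i\T z$ and $c_i=\lambda/(1-\beta_i)$. Let $Y_i,V_i$ be the values of $Y,V$ at $(s_i,c_i)$. The equation $Sv=\lambda\ell$ reads $v_i=c_i(\ell_i-s_i)$. Since also $v_i=\phi_i\ell_i$,
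\[
\frac{\ell_i}{1-\ell_i^2}-c_i(\ell_i-s_i)=\ell_i(\phi_i^+-\phi_i).
\]
As a function of $\ell_i$, the left side vanishes at $Y_i$ and has derivative $-1+O(\sqrt\gamma)$ between $Y_i$ and $\ell_i$. Thus $v_i-V_i=c_i(\ell_i-Y_i)=O(|\phi_i^+-\phi_i|)$. Using $\lambda z=B\T v$ and $\lambda\mu=v\T Sv=\lambda^2z\T z+\sum_i(1-\beta_i)v_i^2$, we find
\[
\nabla_zF=2\sum_i(v_i-V_i)b_i,\qquad
\partial_\lambda F=\lambda^{-2}\sum_i(1-\beta_i)(V_i^2-v_i^2).
\]
The claim follows because $\|B\|$ and $\|v\|$ are $O(1)$.
\end{proof}

We next eliminate $\lambda$ and the length of $z$, as in a Lyapunov--Schmidt reduction. To use Cauchy's estimates later, we allow complex frames. For these, $\beta_i=b_i\T b_i$ remains bilinear, while the norms in~\eqref{eq:frame} are Hermitian.

\begin{prop}\label{prop:G}
To each complex $\gamma$-frame and each $u\in\C^{n+1}$ with $u\T u=1$ and $\|u\|\le2$, one can assign a number $G(u)$ with the following properties.

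\textbf{(a)} $G(u)=Q(u)+O(\gamma^{3/2})$.

\textbf{(b)} $G$ is holomorphic along holomorphic families of $(B,u)$. For real data it is real, and it can be evaluated to $k$ bits in time polynomial in $k$, $p$ and $n$ from polynomially many bits of the data.

\textbf{(c)} In the setting of Proposition~\ref{prop:F}, the gradient of $G$ along the real unit sphere, at the direction of $v$, has norm $O(\|\phi^+-\phi\|)$.
\end{prop}

\begin{proof}
Let $w=(\lambda,\rho)$ and $w_0=(2,\frac12)$. Write $F(\lambda,\rho u)=F_0(w)+F_1(w)$, where
\[
F_0(w)=\lambda\rho^2-\lambda+\log\lambda-\frac{\lambda\rho^2}{\lambda-1}.
\]
Then $\nabla F_0(w_0)=0$, and the Hessian $H$ of $F_0$ at $w_0$ has determinant $-4$. For $c=\lambda/(1-\beta_i)$ we have $c/(c-1)=\lambda/(\lambda-1+\beta_i)$. So~\eqref{eq:frame} and~\eqref{eq:h} show that $F_1=O(\gamma)$ on a fixed complex neighborhood of $w_0$, and that $F_1(w_0)=-\frac12Q(u)+O(\gamma^{3/2})$.

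By Cauchy's estimates, the first two derivatives of $F_1$ are $O(\gamma)$ on a smaller neighborhood. Hence $w\mapsto w-H^{-1}\nabla(F_0+F_1)(w)$ is a $\frac12$-contraction of a ball of absolute radius about $w_0$. Its fixed point is $w_*=(\lambda_*,\rho_*)=w_0+O(\gamma)$. Define
\[
G(u)=-2\bigl(F(\lambda_*,\rho_*u)-F_0(w_0)\bigr).
\]
Then $G(u)=-2F_1(w_0)+O(\gamma^2)$, which is (a). The iteration converges uniformly and geometrically, and so does the iteration $Y\mapsto(cs+Y^3/(1-Y^2))/(c-1)$ that computes $Y$. This gives (b).

For (c), put $\eta=\|\phi^+-\phi\|$. The point $w=(\lambda,\|\zeta\|/\lambda)$ lies in the ball by Proposition~\ref{prop:step}(a). By Proposition~\ref{prop:F} the contraction moves it by $O(\eta)$, so $w-w_*=O(\eta)$. The map $\nabla_zF=2\lambda z-2\sum_iV_ib_i$ is $O(1)$-Lipschitz here, because $\|B\|=O(1)$, $\partial_sV=O(1)$ and $\partial_cV=O(|s|)$. Thus $\nabla_zF(\lambda_*,\rho_*u)=O(\eta)$. Since $w_*$ is a critical point, the spherical gradient of $G$ is the tangential part of this vector multiplied by $-2\rho_*$.
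\end{proof}

\subsection{Expressing quartics as sums of fourth powers}

It is classical that quartic forms near $\|u\|^4$ are sums of fourth powers of linear forms; see~\cite{Reznick}. We need an effective version, which follows from the usual construction of variables with limited independence~\cite{Joffe}. Below, $\alpha,\alpha'$ range over multi-indices of degree at most four.

\begin{prop}\label{prop:moments}
In time $n^{O(1)}$ one can construct a list $\Xi$ of vectors in $\{0,\pm1,\pm2\}^n$, whose length is a fourth power, and rational polynomials $H_\alpha$ with the following properties. For $\xi$ uniform on $\Xi$, the moments of order at most four are those of $N(0,\frac34I)$. Moreover $H_\alpha(\xi)=O^*(1)$ and $\E[H_\alpha(\xi)\xi^{\alpha'}]=\mathbf 1\{\alpha=\alpha'\}$.
\end{prop}

\begin{proof}
Take the smallest field of characteristic two with at least $\max\{n,128\}$ elements. The values at $n$ distinct points of a uniform polynomial of degree at most seven are uniform and $8$-wise independent. Map the field to $\{0,\pm1,\pm2\}$ so that $0$ has probability $62/128$, each of $\pm1$ has probability $28/128$, and each of $\pm2$ has probability $5/128$. The second and fourth moments are $\frac34$ and $3(\frac34)^2$, as required.

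The Gram matrix $\Gamma=(\E\,\xi^{\alpha+\alpha'})$ is the same as under full independence. The marginal law has five support points, so it has orthonormal polynomials of degrees $0,\dots,4$. Their products of total degree at most four form an orthonormal basis, whose coefficient matrix $A$ has entries $O(1)$. Hence $\Gamma^{-1}=A\T A=O^*(1)$. Take $H_\alpha=\sum_{\alpha'}(\Gamma^{-1})_{\alpha\alpha'}\xi^{\alpha'}$.
\end{proof}

\section{A lower bound for Algorithm~1}

We now build a likelihood with a narrow valley that winds around a torus about $\sqrt K$ times. A weak slope along the valley keeps the steps from becoming small. The descent inequality in~\eqref{eq:KM} keeps the iterates from reaching the end of the valley early.

\begin{thm}\label{thm:rate}
For every sufficiently large integer $K$ there is a $p\times p$ correlation matrix $S$, with spectrum in $[0.99,2.01]$ and
\[
p\le\exp\bigl(O(\sqrt{\log K\log\log K})\bigr),
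\]
for which the following holds. For $r=1$ and any $\epsilon\in(0,1/2]$, the iterates of Algorithm~1 started at $\Psi=I$ satisfy $\psi_i^{(k)}\ge0.99$ for all $i,k$, as well as $f(\phi^{(1)})-\hat f\le1$ and
\begin{equation}\label{eq:lower}
\min_{1\le k\le K}\|\phi^{(k+1)}-\phi^{(k)}\|^2\ge\frac1{pK}.
\end{equation}
\end{thm}

\begin{proof}
Let $m=\lceil\log_4K\rceil$ and $n=2m$, and set
\[
D=\bigl\lceil\sqrt{m/\log m}\,\bigr\rceil,\qquad\kappa=m^{-C_1},\qquad\sigma=m^{-C_2D},
\]
where $C_1,C_2$ are large absolute constants. For large $m$, $\sigma$ is smaller than any fixed power of $1/m$.

\smallskip\noindent\emph{Step 1: the valley and its symmetry.}
Identify $\R^{n+1}$ with $\R\times\C^m$ and write $u=(u_0,u_1,\dots,u_m)$. Let $U_t$ be the rotation that fixes $u_0$ and multiplies $u_j$ by $\exp(\mathrm i2^{j-1}t)$. The quartic form
\[
\Pi(u)=\sum_{j=1}^m(|u_j|^2-u_0^2)^2+\sum_{j=1}^{m-1}|u_0u_{j+1}-u_j^2|^2
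\]
is invariant under $U_t$.

At most $(2m+1)^D$ integers are sums of $D$ terms from $\{0,\pm1,\pm2,\pm4,\dots,\pm2^{m-1}\}$, and each nonzero one has at most $2m$ prime factors. So some prime $q\le m^{O(D)}$ divides none of the nonzero ones. The \emph{orbit} of a vector $a$ is the list $(U_{2\pi k/q}\,a)_{0\le k<q}$. If $P$ is a polynomial of degree at most $D$, the frequencies of $t\mapsto P(U_ta)$ are among these sums. Therefore
\begin{equation}\label{eq:quad}
\frac1q\sum_{k=0}^{q-1}P(U_{2\pi k/q}\,a)=\frac1{2\pi}\int_0^{2\pi}P(U_ta)\,dt .
\end{equation}

\smallskip\noindent\emph{Step 2: the frame.}
Apply Proposition~\ref{prop:moments} in dimension $n+1$. Adding to $1$ a suitable combination of the $H_\alpha$, we obtain weights $w(\xi)=1+O^*(\kappa)\in[\frac12,\frac32]$ with
\[
\E[w(\xi)(\xi\T u)^4]=\tfrac{27}{16}\bigl(\|u\|^4-\kappa\Pi(u)\bigr).
\]
The frame consists of three groups.
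\begin{enumerate}
\item[(i)] The orbits of the vectors $\sqrt\sigma\,\bigl(16w(\xi)/(27q|\Xi|)\bigr)^{1/4}\xi$, for the nonzero $\xi\in\Xi$.
\item[(ii)] Two vectors of length $\sqrt{\sigma\kappa}$, along the real and imaginary axes of the coordinate $u_1$.
\item[(iii)] For each $j=0,\dots,m$, exactly $N=\lceil\sigma^{-7}\rceil$ copies of the orbit of a vector supported on the coordinate $u_j$.
\end{enumerate}
The lengths in (iii) are chosen as follows. The sum of $b_ib_i\T/(1+\beta_i)$ over (i) and (ii) has norm $O^*(\sigma\sqrt q)\le\frac12$. By~\eqref{eq:quad} it commutes with every $U_t$. It is symmetric and the frequencies of $U_t$ are distinct, so it acts as a scalar on each of the $m+1$ coordinate subspaces. We can therefore choose the lengths in (iii) so that $R=0$. Their squares are $O(1/(Nq))$, so group (iii) contributes $O(m\sigma^7)$ to $\sum_i\|b_i\|^4$.

The result is a $\gamma$-frame with $\gamma=O^*(\sigma^2)$ and $\sigma^{-7}\le p\le m^{O(D)}$. This is the stated bound on $p$. For unit vectors $u$,
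\begin{align}
Q(u)&=\sigma^2\bigl(1-\kappa\Pi(u)+\kappa^2[(\re u_1)^4+(\im u_1)^4]\bigr)+O^*(\sigma^3),\label{eq:Qrate}\\
\sigma^{-2}\sum_i(b_i\T u)^2b_ib_i\T&=\tfrac13(I+2uu\T)+O^*(\kappa).\label{eq:Mrate}
\end{align}
The second identity follows by taking the Hessian of $\sum_i(b_i\T u)^4$.

\smallskip\noindent\emph{Step 3: the slope along the valley.}
Let $c_0$ be a small absolute constant. Let $\mathcal K$ be the compact set of real $(\lambda,z)$ such that $|\lambda-2|\le c_0$, $|\|z\|-\frac12|\le c_0$, and $u=z/\|z\|$ satisfies $\im(u_1^4)\ge\frac12(m+1)^{-2}$. For such a point we differentiate $F(\lambda,U_tz)$ at $t=0$.

All vectors in an orbit have the same $\beta_i$. By~\eqref{eq:quad}, the Taylor polynomials of $h(\cdot,c)$ of degree $D$, summed over groups (i) and (iii), contribute zero to the derivative. By Cauchy's estimates, the remainders contribute at most
\[
2^m\sum_i(C\|b_i\|)^{D+1}\le2^m(C\gamma^{1/4})^{D+1}\le2^m\sigma^{D/4}\le\sigma^3 ,
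\]
with $C$ absolute. The last inequality uses $D\ge24$, $C_2\ge8$ and $D^2\log m\ge m$.

For group (ii), the quadratic terms in~\eqref{eq:h} have an invariant sum. Since $z_1$ rotates at unit speed, the terms of order six and higher contribute $O(\sigma^3)$. With $c=\lambda/(1-\sigma\kappa)$, the quartic terms contribute
\[
\frac12\Bigl(\frac{c\|z\|}{c-1}\Bigr)^4\sigma^2\kappa^2\im(u_1^4)\ge\frac{\sigma^2\kappa^2}{5(m+1)^2}.
\]
So the derivative exceeds $\sigma^3$. The curve $U_tz$ has speed less than $2^m$, and therefore
\begin{equation}\label{eq:slope}
\|\nabla F\|>2^{-m}\sigma^3\quad\text{on }\mathcal K .
\end{equation}

\smallskip\noindent\emph{Step 4: the first iteration.}
Let $\bar u=(m+1)^{-1/2}U_{\pi/8}(1,\dots,1)$, so that $\Pi(\bar u)=0$. We perturb the frame by applying $T=I-\varsigma(I-\bar u\bar u\T)$ to each vector $b_i/\sqrt{1+\beta_i}$. For sufficiently small $\varsigma>0$, the bound $\gamma=O^*(\sigma^2)$ and the estimates \eqref{eq:Qrate}--\eqref{eq:slope} persist by continuity. These are the only properties of the construction used below. Let $S$ be the matrix of the perturbed frame.

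Now $R=T^2-I$ is negative semidefinite, with kernel spanned by $\bar u$. Hence $2I-S=\diag(1+\beta_i)-BB\T$ is positive semidefinite with a one-dimensional kernel. At $\Psi=I$ we thus have $\lambda=2$ and direction $\pm\bar u$.

By Proposition~\ref{prop:step}, all iterates are regular, they do not depend on $\epsilon$, and $f(\phi^{(k)})=f_0+O(\gamma)$. This proves the two side claims of the theorem. It also allows us to use~\eqref{eq:KM} with $\epsilon=1/2$.

\smallskip\noindent\emph{Step 5: the iterates stay in the valley.}
Let $u^{(k)}$ be the direction used at iteration $k$. We have $\|d^{(2)}-B\bar u\circ B\bar u\|=O(\gamma)$. So Proposition~\ref{prop:step}(c) with $w=\bar u$ gives $f(\phi^{(2)})\le f_0-\sigma^2/2+O^*(\sigma^3)$. For $k\ge2$, monotonicity of $f$, the equality case of that proposition and~\eqref{eq:Qrate} give
\begin{equation}\label{eq:tube}
\|d^{(k)}-Bu^{(k)}\circ Bu^{(k)}\|^2+\sigma^2\kappa\,\Pi(u^{(k)})\le2\sigma^2\kappa^2 .
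\end{equation}
They also give $f(\phi^{(2)})-f(\phi^{(k)})\le\sigma^2\kappa^2$. By~\eqref{eq:KM} and $\psi_i^{(k)}\le1$,
\begin{equation}\label{eq:energy}
\sum_{k\ge2}\|d^{(k+1)}-d^{(k)}\|^2\le8\sigma^2\kappa^2 .
\end{equation}

\smallskip\noindent\emph{Step 6: progress along the valley is slow.}
Take the column of $\sigma^{-2}\sum_id_ib_ib_i\T$ indexed by $u_0$, and let $W_j(d)$ be $\frac32(m+1)$ times its $j$th complex coordinate. This is a linear function of $d$ with norm $O^*(1/\sigma)$. Write $W_j^{(k)}=W_j(d^{(k)})$. For $k\ge2$, equations~\eqref{eq:Mrate} and~\eqref{eq:tube} give $\Pi(u^{(k)})\le2\kappa$ and $W_j^{(k)}=(m+1)u_0^{(k)}u_j^{(k)}+O^*(\kappa)$. Together with~\eqref{eq:energy} and the formula for $d^{(2)}$, this shows that each of
\begin{gather*}
(m+1)|u_j^{(k)}|^2-1,\qquad W_j^{(k)}-(m+1)u_0^{(k)}u_j^{(k)},\qquad|W_j^{(k)}|-1,\qquad W_{j+1}^{(k)}-(W_j^{(k)})^2,\\
W_1^{(2)}-e^{\mathrm i\pi/8},\qquad\Bigl(\sum_{k\ge2}|W_j^{(k+1)}-W_j^{(k)}|^2\Bigr)^{1/2}
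\end{gather*}
is $O^*(\sqrt\kappa)$. We choose $C_1$ so that all of them have modulus at most $10^{-3}$.

Choose real arguments $\vartheta_j^{(k)}$ of $W_j^{(k)}$ whose increments are at most $2|W_j^{(k+1)}-W_j^{(k)}|$ in modulus. The number $\vartheta_{j+1}^{(k)}-2\vartheta_j^{(k)}$ is within $0.01$ of a multiple of $2\pi$. Its increments are at most $0.006$, so the multiple does not depend on $k$. The displacements $\Theta_j=\vartheta_j^{(k)}-\vartheta_j^{(2)}$ therefore satisfy $|\Theta_{j+1}-2\Theta_j|\le0.02$. By Cauchy--Schwarz, $|\Theta_m|\le0.002\sqrt k$. Hence, for $2\le k\le4^m$,
\[
|\Theta_1|\le2^{1-m}|\Theta_m|+0.02\le0.024 .
\]
So the argument of $u_0^{(k)}u_1^{(k)}$ is within $0.03$ of $\pi/8$. This also holds for $k=1$.

By Proposition~\ref{prop:step}(a), the point $(\lambda,\zeta/\lambda)$ thus lies in $\mathcal K$ at each of the first $4^m\ge K$ iterations. Proposition~\ref{prop:F} and~\eqref{eq:slope} give $\|\phi^{(k+1)}-\phi^{(k)}\|^2\ge c_1\sigma^64^{-m}$ with $c_1>0$ absolute. Since $4^m\le4K$ and $p\ge\sigma^{-7}$, this proves~\eqref{eq:lower}.
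\end{proof}

For $\epsilon=1/2$, the bound~\eqref{eq:KM} on these instances is at most $8/K$, while~\eqref{eq:lower} is $K^{-1-o(1)}$. The following consequences are immediate.

\begin{cor}
Consider Algorithm~1 with $r=1$, started at $\Psi=\diag(S)$.

\textbf{(a)} There are no constants $a,c,C>0$ such that $\min_{k\le K}\|\phi^{(k+1)}-\phi^{(k)}\|^2\le Cp^aK^{-1-c}$ holds for all $K$ and all correlation matrices with spectrum in $[0.99,2.01]$, even for $\epsilon=1/2$.

\textbf{(b)} For covariance matrices, the factors $\epsilon^{-2}$ and $K^{-1}$ in~\eqref{eq:KM} are jointly sharp up to $K^{o(1)}$.

\textbf{(c)} With relative tolerance $\eta\to0$, the stopping rule of~\cite{KM} based on objective values can require $\eta^{-1+o(1)}$ iterations. The rule based on iterates can require $\eta^{-2+o(1)}$ iterations. In both cases $p=\eta^{-o(1)}$ suffices.
\end{cor}

\begin{proof}
Part (a) holds because $p=K^{o(1)}$. For (b), replace $S$ by $2\epsilon S$. This divides the iterates by $2\epsilon$ and shifts $f$ by a constant, so the squared steps are at least $1/(4\epsilon^2pK)$. For (c), note that $|f|\le p$ and $\|\phi\|^2\le2p$ along the sequence. During the first $K$ iterations, the relative decrease of $f$ is therefore at least $1/(8p^2K)$, and the relative step is at least $(2p^2K)^{-1/2}$.
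\end{proof}

\section{Computational cost of finding a stationary point}

We now turn to arbitrary algorithms. We use the following theorem of Fearnley, Goldberg, Hollender and Savani~\cite{FGHS2}, after rescaling their box. \emph{Given a rational quadratic polynomial $q$ and a rational $\varrho>0$ in binary, it is CLS-complete to find a $\varrho$-KKT point of $q$ on $[-1,1]^N$.} This is a point $t$ of the box such that $\partial_iq(t)\le\varrho$ whenever $t_i>-1$, and $\partial_iq(t)\ge-\varrho$ whenever $t_i<1$.

Our FA instances will have no active constraints, so we first remove the box.

\begin{prop}\label{prop:quartic}
The following problem is CLS-hard. Given a rational $\eta_0\in(0,1)$ and a rational polynomial $P(x)=\frac14\|x\|^4+P_3(x)$ on $\R^n$ with $\deg P_3\le3$, find $x$ with $\|\nabla P(x)\|\le\eta_0$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:quartic}.
\end{proof}

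A frame of polynomial size reproduces a quartic only up to a polynomially small error, whereas $\eta_0$ may be exponentially small. We therefore design a likelihood whose stationary points all lie near one degenerate point. We then correct its Taylor coefficients at that point to exponential accuracy.

\begin{thm}\label{thm:cls}
Let $r=1$ and fix $\epsilon\in(0,1/2]$. Given a rational correlation matrix $S$ with spectrum in $[0.99,2.01]$ and a rational $\delta>0$ in binary, it is CLS-hard to find a $\delta$-stationary point of~\eqref{eq:f}. This holds even for instances in which every $\delta$-stationary point has all $\psi_i\ge0.99$.
\end{thm}

\begin{proof}
Take $P$ and $\eta_0$ as in Proposition~\ref{prop:quartic}. Let $A$ be one plus the sum of the absolute coefficients of $P_3$. Set
\[
\sigma=n^{-2C_1},\qquad\tau=\sigma\eta_0/(C_2A^5),\qquad\delta=\tau^{20},
\]
where $C_1,C_2$ are large absolute integers. Write vectors of length $n+1$ as $u=(u_0,u')$.

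\smallskip\noindent\emph{Step 1: a family of frames.}
Take $\Xi$ and $H_\alpha$ from Proposition~\ref{prop:moments}. Divide each $H_\alpha$ by a multinomial coefficient, so that $\E[H_\alpha(\xi)(1+\xi\T x)^4]=x^\alpha$. For a complex vector $\theta=(\theta_\alpha)_{|\alpha|\le4}$ with $\|\theta\|_\infty<\sqrt\sigma$, put
\begin{gather*}
a_\xi=|\Xi|^{-1/4}\Bigl(1+\tfrac14\sum_\alpha\theta_\alpha H_\alpha(\xi)\Bigr)(1,\xi),\qquad R_0=-\tfrac52\diag(0,1,\dots,1),\\
\Delta=\sigma^2R_0-\sum_{\xi\in\Xi}\frac{\sigma a_\xi a_\xi\T}{1+\sigma a_\xi\T a_\xi},\qquad T=I+\tfrac12\Delta-\tfrac18\Delta^2 .
\end{gather*}
The frame consists of the vectors $\sqrt\sigma\,a_\xi$ and of $\sigma^{-3}$ copies of each column of $\sigma^{3/2}T$.

Since $\Delta=O^*(\sigma)$, we have $T^2=I+\Delta+O^*(\sigma^3)$, and so $R=\sigma^2R_0+O^*(\sigma^3)$. The copied vectors contribute $O^*(\sigma^3)$ to $\sum_i\|b_i\|^4$. Thus we have a $\gamma$-frame with $\gamma=O^*(\sigma^2)$ and $p=n^{O(1)}$, which depends holomorphically on $\theta$. For real rational $\theta$ it is rational, and every $\beta_i\ge\sigma^3/2$.

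For $\theta=0$, $u\T u=1$ and $s=u'^{\top}u'$, the Gaussian moments give
\[
u\T R_0u+\sum_\xi(a_\xi\T u)^4=-\tfrac52s+(1-s)^2+\tfrac92s(1-s)+\tfrac{27}{16}s^2=1-\tfrac{29}{16}s^2 .
\]
Let $\Omega\subset\C^n$ be the open $\frac1{10}$-neighborhood of the real unit ball. On $\Omega$, the map $u(x)=(1,x)/\sqrt{1+x\T x}$ is holomorphic and has norm at most $2$. By Proposition~\ref{prop:G}(a,b),
\begin{equation}\label{eq:W}
W(x):=(1+x\T x)^2\bigl(1-\sigma^{-2}G(u(x))\bigr)=\tfrac{29}{16}(x\T x)^2-\sum_\alpha\theta_\alpha x^\alpha+\mathcal E(\theta,x),
\end{equation}
where $\mathcal E$ is holomorphic and $O^*(\sigma)$ on $\{\|\theta\|_\infty<\sqrt\sigma\}\times\Omega$.

\smallskip\noindent\emph{Step 2: correcting the Taylor coefficients.}
Let $\mathcal E_\alpha(\theta)$ be the coefficient of $x^\alpha$ in the expansion of $\mathcal E$ at $x=0$. Let $\pi_\alpha$ be the coefficient of $x^\alpha$ in $\frac{29}4\tau^4P_3(x/\tau)$, so that $|\pi_\alpha|\le\sigma$. By Cauchy's estimates, $\mathcal E_\alpha=O^*(\sigma)$ and $\nabla\mathcal E_\alpha=O^*(\sqrt\sigma)$ on the real cube $\|\theta\|_\infty\le\sqrt\sigma/2$. For large $C_1$, the map
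\[
\theta\mapsto(\mathcal E_\alpha(\theta)-\pi_\alpha)_{|\alpha|\le4}
\]
is therefore a $\frac12$-contraction of this cube into the concentric cube of half the size.

This map can be evaluated to $k$ bits in polynomial time. Indeed, a finite difference of $\mathcal E$ with mesh $t$ gives $\mathcal E_\alpha$ with error $O^*(t)$, and Proposition~\ref{prop:G}(b) supplies the values of $\mathcal E$ to accuracy $t^5$. Iterating with rounding, we compute in polynomial time a rational $\theta$ in the cube with
\[
\sum_\alpha|\mathcal E_\alpha(\theta)-\pi_\alpha-\theta_\alpha|\le\tau^5 .
\]
The reduction outputs $\delta$ and the matrix $S$ of this frame.

For real $\|x\|\le1$, equation~\eqref{eq:W} now reads
\begin{equation}\label{eq:jet}
W(x)=\tfrac{29}4\tau^4P(x/\tau)+W_1(x)+W_2(x).
\end{equation}
Here $W_1$ and $\nabla W_1$ are $O(\tau^5)$, and $W_2$ is $\mathcal E$ minus its Taylor polynomial of degree four. The fifth derivatives of $\mathcal E$ in $x$ are $O^*(\sigma)$ on the real unit ball. So, for large $C_1$,
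\[
|W_2(x)|\le\|x\|^5/100,\qquad\|\nabla W_2(x)\|\le\|x\|^4/100 .
\]

\smallskip\noindent\emph{Step 3: every solution lies in the chart.}
Let $\phi$ be $\delta$-stationary with subgradient $g$. Since $\sqrt\delta\le\min_i\beta_i^3$, Proposition~\ref{prop:regular} shows that $\phi$ is regular. In particular, all $\psi_i\ge0.99$.

Write $g$ as an average of vectors $\ell\circ\ell$, and let $X$ be the corresponding average of the matrices $uu\T$. Then $X\succeq0$ and $\tr X=1$. Proposition~\ref{prop:step}(a) gives $d_i=g_i+O(\sqrt\delta)=b_i\T Xb_i+O(\sqrt\gamma\,\beta_i)$. With $a=(1,\xi)$ and $\xi$ uniform on $\Xi$, it follows that
\[
\sigma^{-2}\widetilde M=M+O^*(\sqrt\sigma),\qquad M:=R_0+2\,\E[(a\T Xa)\,aa\T].
\]
Use a prime for the lower right $n\times n$ block of a matrix, and put $s=\tr X'\in[0,1]$. The Gaussian moments give
\[
M_{00}=2-\tfrac12s,\qquad M'=-(1+\tfrac38s)I+\tfrac94X'\preceq(-1+\tfrac{15}8s)I\preceq(M_{00}-\tfrac58)I .
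\]
Hence $\widetilde M'\preceq(\widetilde M_{00}-\sigma^2/2)I$. By interlacing, the largest eigenvalue $\Lambda$ of $\widetilde M$ is simple. By Proposition~\ref{prop:step}(b) and~\eqref{eq:eig}, the leading vector is unique up to sign, so $g=\ell\circ\ell$.

The eigenvector equations for its direction imply $(\Lambda-\widetilde M_{00})u_0^2=u'^{\top}(\Lambda I-\widetilde M')u'$. Since $\Lambda I-\widetilde M'\succ(\Lambda-\widetilde M_{00})I\succeq0$, we get $\|u'\|<|u_0|$. After a change of sign, $u=u(x)$ for a real $x$ with $\|x\|<1$.

\smallskip\noindent\emph{Step 4: decoding.}
Proposition~\ref{prop:G}(c) and the definition of $W$ give
\[
\Bigl\|\nabla W(x)-\frac{4W(x)\,x}{1+\|x\|^2}\Bigr\|=O(\sigma^{-2}\sqrt\delta)=O(\tau^5).
\]
Put $y=x/\tau$. Substituting~\eqref{eq:jet}, we obtain
\begin{equation}\label{eq:decode}
\Bigl\|\tau^3\nabla P(y)-\frac{4\tau^4P(y)\,x}{1+\|x\|^2}\Bigr\|\le\frac{\|x\|^4}{20}+O(\tau^5).
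\end{equation}
The quartic part of $P$ contributes the vector $\|x\|^2x/(1+\|x\|^2)$ to the left side, and this has norm at least $\|x\|^3/2$. If $\|y\|\ge1$, then $P_3$ contributes at most $7A\tau\|x\|^2$. So~\eqref{eq:decode} forces $\|y\|=O(A)$. Then $P(y)=O(A^4)$, and dividing~\eqref{eq:decode} by $\tau^3$ gives
\[
\|\nabla P(y)\|=O(\tau A^5)\le\eta_0/2 .
\]

Finally, $v$ is an eigenvector for a simple eigenvalue of the rational matrix $\Phi S$, and $x=u'/u_0$ with $u_0^2>\frac12$. So $y$ can be computed to any polynomial number of bits in polynomial time. A sufficiently accurate rational approximation solves the problem in Proposition~\ref{prop:quartic}.
\end{proof}

\begin{rem}
The hard instances have rational solutions. A minimizer of $f$ is $0$-stationary, and by Step~3 the update is continuous near it.
\end{rem}

\begin{rem}
Where $f$ is differentiable, $\partial_if=1-g_i-\psi_i$. Hence $\|\phi^+-\phi\|\le\epsilon^{-2}\|\nabla f(\phi)\|$. Theorem~\ref{thm:cls} therefore also applies to finding a point where the gradient of the profile likelihood is small, which is the goal of Newton and quasi-Newton methods such as~\cite{Joreskog}.
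\end{rem}

\section{Generalizing beyond one factor}

Additional factors can be assigned to separate blocks of variables.

\begin{cor}\label{cor:r}
Fix $r\ge1$ and a rational $\epsilon\in(0,1/2]$. For $r$ factors and correlation matrices with condition number $O(\epsilon^{-2})$, finding a $\delta$-stationary point with $\delta$ in binary is CLS-hard. Moreover, for large $K$ there is such a matrix with $p=K^{o(1)}$ on which Algorithm~1, started at $\Psi=I$, satisfies~\eqref{eq:lower}.
\end{cor}

\begin{proof}
Take the direct sum of a matrix from Theorem~\ref{thm:rate} or~\ref{thm:cls} with $r-1$ correlation matrices of size $\lceil12/\epsilon\rceil$, whose off-diagonal entries all equal $1-3\epsilon/2$. Each new block has one eigenvalue of at least $3/\epsilon$, and its other eigenvalues equal $3\epsilon/2$.

All iterates and all $\delta$-stationary points lie in $[0.99,1/\epsilon]^p$. On this set, consider the blocks of $\Phi^{1/2}S\Phi^{1/2}$. Each new block has one eigenvalue of at least $2.97/\epsilon$, and its others are at most $1.5$. The largest eigenvalue of the original block lies in $[1.9,2.01/\epsilon]$.

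On a neighborhood of this set, the $r$ largest eigenvalues are therefore the largest eigenvalues of the $r$ blocks, and $f_2$ is the sum of their one-factor functions. The update~\eqref{eq:update} restricts to the one-factor update on the original block, and both claims follow.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:quartic}}\label{app:quartic}

We replace each pair of walls of the box by a steep penalty computed through repeated squaring. As in~\cite{FGHS2}, each arithmetic gate is enforced by a squared residual.

Let $(q,\varrho)$ be an instance of the KKT problem. After scaling both, we may assume that $\|\nabla q(0)\|_\infty\le\frac14$ and that $\nabla q$ is $\frac14$-Lipschitz in the maximum norm. Put $\theta=\min\{\varrho/5,1/100\}$. Choose $k$ with $\theta^{-2}\le2^k<2\theta^{-2}$, and put $\eta=\theta^{20}$ and $\iota=4^{k+1}\eta$. In the variables $t_{ij}$, for $1\le i\le N$ and $0\le j\le k$, define
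\[
P_1(t)=\theta q(t_{10},\dots,t_{N0})+\frac14\sum_{i=1}^N\sum_{j=0}^k(t_{ij}^2-t_{i,j+1})^2,\qquad t_{i,k+1}:=0 .
\]

\smallskip\noindent\emph{Step 1: if $\|t\|_\infty\le2$ and $\|\nabla P_1(t)\|_\infty\le\eta$, then $t$ yields a $\varrho$-KKT point.}
Fix $i$ and omit it from the notation. Put $\chi_j=t_j^2-t_{j+1}$ for $0\le j\le k$, and $\chi_{-1}=-2\theta\,\partial_iq$. Then $\partial P_1/\partial t_j=t_j\chi_j-\chi_{j-1}/2$, so
\begin{equation}\label{eq:chain}
|\chi_{j-1}-2t_j\chi_j|\le2\eta\qquad(0\le j\le k).
\end{equation}
We draw three conclusions.

(a) \emph{$\sgn(t_0)\,\partial_iq\le\theta$.} We have $\chi_k\ge0$. For $j\ge1$, either $t_j\le0$ and then $\chi_{j-1}\ge0$, or $t_j>0$ and then $\chi_{j-1}\ge4\min\{\chi_j,0\}-2\eta$. Hence $\chi_j\ge-\iota$ for all $j\ge0$. By~\eqref{eq:chain}, $\sgn(t_0)\chi_{-1}\ge-5\iota$, which gives (a).

(b) \emph{$|t_0|\le1+4\theta$.} We have $|\chi_{-1}|\le2\theta$. If $|t_j|\ge1$ and $|\chi_{j-1}|\le2\theta$, then~\eqref{eq:chain} gives $|\chi_j|\le2\theta$, and hence $t_{j+1}-1-2\theta\ge2(|t_j|-1-2\theta)$. If (b) failed, induction would give $t_k>1+2^{k+1}\theta>2$.

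(c) \emph{If $|t_0|\le1-\theta$, then $|\partial_iq|\le\theta$.} Let $j<k$. We have $t_{j+1}\le t_j^2+\iota$. If $t_{j+1}<0$, then $|t_{j+1}|\le\chi_j\le2t_{j+1}\chi_{j+1}+2\eta\le5\iota$. Thus $|t_{j+1}|\le t_j^2+5\iota$ in all cases. By induction, $|t_j|\le1-\theta$ and $|t_j|\le(1-\theta)^{2^j}+5(2^j-1)\iota$. Iterating~\eqref{eq:chain} now gives
\[
|\chi_{-1}|\le2^{k+1}|t_k|+\iota\le4\theta^{-2}e^{-1/\theta}+11\cdot4^k\iota\le2\theta^2,
\]
which is (c).

Replace each $t_{i0}$ with $|t_{i0}|>1-\theta$ by its sign. By (b), this changes $\nabla q$ by at most $\theta$ in the maximum norm. By (a) and (c), the resulting point is $\varrho$-KKT.

\smallskip\noindent\emph{Step 2: making the quartic part equal to $\frac14\|x\|^4$.}
Index the coordinates of $t$ by single letters $a,b$. Add a variable $w_{ab}=w_{ba}$ for each unordered pair $a\ne b$, and let $x=(t,w)\in\R^n$. With $\Lambda=\lceil13n/\eta\rceil$, define
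\[
P(x)=P_1(t)+\frac12\sum_{a<b}(\Lambda w_{ab}-t_at_b)^2+\frac12\|t\|^2\|w\|^2+\frac14\|w\|^4 .
\]
The quartic part of $P_1$ is $\frac14\sum_at_a^4$, so the quartic part of $P$ is $\frac14\|x\|^4$. Let $A$ be one plus the sum of the absolute coefficients of the remaining part $P_3$, and put $\eta_0=\eta/(10nA)$. All these data have polynomial size.

Suppose that $\|\nabla P(x)\|\le\eta_0$. For $\|x\|\ge1$ we have $\|\nabla P(x)\|\ge\|x\|^3-3A\|x\|^2$, so $\|x\|\le4A$. The derivative in $w_{ab}$ gives
\begin{equation}\label{eq:w}
\Bigl|w_{ab}-\frac{\Lambda t_at_b}{\Lambda^2+\|x\|^2}\Bigr|\le\frac{\eta_0}{\Lambda^2}.
\end{equation}
Substituting this into the derivative in $t_a$, we get
\begin{equation}\label{eq:nu}
|\partial_aP_1(t)+\nu_at_a|\le5nA\eta_0=\frac\eta2,\qquad
\nu_a:=\|w\|^2+\frac{\|x\|^2}{\Lambda^2+\|x\|^2}\sum_{b\ne a}t_b^2\ge0 .
\end{equation}
If $M=\|t\|_\infty\ge2$, then at a coordinate with $|t_a|=M$ we have
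\[
\sgn(t_a)\,\partial_aP_1\ge M^3-M^2-\tfrac12(M^2+M)\ge1,
\]
contradicting~\eqref{eq:nu}. So $\|t\|_\infty<2$. Now~\eqref{eq:w} gives $|w_{ab}|\le5/\Lambda$, and hence $\nu_a\le41n^2/\Lambda^2\le\eta/4$. By~\eqref{eq:nu}, $\|\nabla P_1(t)\|_\infty\le\eta$, and Step~1 applies. \qed

\end{document}
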